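# Smooth Stochastic Saddle Problems in Every Norm: O(1/ε²) Linear Minimizations and Õ(1/ε²) Smooth Convex Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth stochastic composite saddle point problems in which one variable is handled by a prox-mapping and the other by a linear minimization oracle (LMO). He and Harchaoui obtained $O(1/\epsilon^2)$ calls to both the stochastic oracle and the LMO when the LMO block is Euclidean. In other norms their LMO bound has a larger exponent or grows polynomially with the dimension.

We give a single-loop method that reaches expected duality gap $\epsilon$ with their Euclidean LMO bound in every norm. The geometry enters only through the diameter and the range of a strongly convex function, which is logarithmic in the dimension for the $\ell_1$ and nuclear norms. The method uses $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples if the sampled functions are smooth, convex in the LMO variable, and can be evaluated at two points. Under bounded variance alone it uses $O(\epsilon^{-4})$ samples. We show that in high-dimensional $\ell_p$, $1<p<2$, the latter order is unavoidable for methods with feasible queries and $O(\epsilon^{-2})$ LMO calls, even when the noise is bounded.

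## 1 Introduction

Many models with sparse and low-rank regularizers lead to problems of the form

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=\varphi(x,y)+h_X(x)-h_Y(y),\qquad \varphi(x,y)=\mathbf E_\xi[\Phi(x,y,\xi)]. \tag{1}$$

Here $\varphi$ is smooth and convex-concave, $h_Y$ is proximal-friendly, and $h_X$ is only LMO-friendly. Up to a change of sign, this is the saddle point problem of He and Harchaoui [1]. When $X$ has the Euclidean setup, their Stochastic Semi-Proximal Mirror-Prox solves it with $O(1/\epsilon^2)$ stochastic gradients and $O(L^2D^2\Theta/\epsilon^2)$ LMO calls. The constants are the smoothness $L$, the diameter $D$ of $X$, and the Bregman radius $\Theta$ of the domain.

For other setups, [1, 2] require the Bregman distance on $X$ to satisfy $V_x(x')\le\frac{L_0}{2}\|x'-x\|^\kappa$ with $1<\kappa\le2$. The LMO bound becomes

$$O(1)\,\big(L_0L^\kappa D^\kappa/\epsilon^\kappa\big)^{1/(\kappa-1)}\,\Theta. \tag{2}$$

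On an $\ell_p$ or Schatten-$p$ ball with $1<p<2$, the best dimension-free exponent in (2) is $q=p/(p-1)>2$. On the $\ell_1$ ball of $\mathbb R^d$, or the nuclear-norm ball of $\mathbb R^{d\times d}$, (2) contains a factor of at least $d$ (see Section 4.1).

**The scope of this paper.** We ask whether both oracle counts can stay at $1/\epsilon^2$ outside the Euclidean case. Earlier work answers parts of this question.

- Thekumparampil et al. [3] and, for saddle problems, Giang-Tran and Shafiee [4] obtain both counts even without smoothness. Their constants are Euclidean, and they query gradients outside $X$.
- Smoothing and dual methods [5, 6] use $O(1/\epsilon^2)$ LMO calls in general norms, for deterministic problems with bilinear coupling.
- Variance-reduced conditional gradient methods [7, 8, 9] use about $1/\epsilon^2$ samples for smooth minimization. The primal objective of (1) is not smooth.

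**Our contribution.** For problem (1) we remove the upper bound on the Bregman distance and obtain $O(L^2D^2\Theta/\epsilon^2)$ LMO calls in every norm. The table shows the dependence on $\epsilon$ and $d$, without logarithmic factors. All guarantees are in expectation.

| Method and noise | Samples | LMO calls, $\ell_p$ or Schatten-$p$ | LMO calls, $\ell_1$ or nuclear |
|---|---|---|---|
| [1], light tails | $\epsilon^{-2}$ | $\epsilon^{-q}$ | $d\,\epsilon^{-2}$ |
| Proposition 3.1, reusable smooth samples, convex in $x$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Proposition 3.2, bounded variance | $\epsilon^{-4}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

Theorem 3.2 shows, for methods with feasible queries, that the second row is impossible under the noise assumptions of [1] alone. It also shows that the sample count in the third row is optimal for that number of LMO calls.

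The main new ingredient is a property of the trajectory. The method takes $\epsilon^{-2}$ steps, and its path may have length $\epsilon^{-1}$. Nevertheless, in the metric that governs the noise, its quadratic variation is bounded at every time scale. A dyadic gradient estimator can therefore spend about $\epsilon^{-2}$ samples per scale.

Several tools come from elsewhere. Tree-structured variance reduction for conditional gradient appears in [9], and bounding variance by a Bregman divergence appears in [10]. Using a past iterate as comparator is familiar from last-iterate analysis [11]. Our step in $y$ resembles the extrapolated step of [12], with a much larger coefficient.

## 2 A Semi-Proximal Method for General Norms

### 2.1 The situation

**Saddle point problems.** The variables lie in finite-dimensional spaces $E_x,E_y$ with arbitrary norms. We write $\|\cdot\|$ for both norms and $\|\cdot\|_*$ for their duals.

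- **(A.1)** $X$ and $Y$ are convex and compact, and $D>0$ is the diameter of $X$. The functions $h_X,h_Y$ are finite, convex and lower semicontinuous on them.
- **(A.2)** Each set carries a continuously differentiable, 1-strongly convex function, with Bregman distance $V_u(u')\ge\frac12\|u'-u\|^2$. For given $x^\circ\in X$ and $y_0\in Y$, put
$$\Theta_X=\max_{x\in X}V_{x^\circ}(x),\qquad\Theta_Y=\max_{y\in Y}V_{y_0}(y),\qquad\Theta=\Theta_X+\Theta_Y .$$
- **(A.3)** $\varphi$ is convex in $x$ and concave in $y$. Both partial gradients are $L$-Lipschitz with respect to $\|x-x'\|+\|y-y'\|$.

Note that $D^2\le8\Theta_X$. The strongly convex function on $X$ is used only in the analysis. By [13], one can take $\Theta_X=O(D^2/(p-1))$ for $\ell_p$ and Schatten-$p$ norms with $1<p\le 2$, and $\Theta_X=O(D^2\log d)$ for the $\ell_1$ and nuclear norms.

We have the following two operations.

- **(S.1)** $\mathrm{LMO}(\eta)\in\operatorname{argmin}_{x\in X}\{\langle\eta,x\rangle+h_X(x)\}$.
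- **(S.2)** $\mathrm{Prox}_u(\eta,\lambda)=\operatorname{argmax}_{y\in Y}\{\langle\eta,y\rangle-h_Y(y)-\lambda V_u(y)\}$.

Let $\overline{\mathcal L}(x)=\max_Y\mathcal L(x,\cdot)$ and $\underline{\mathcal L}(y)=\min_X\mathcal L(\cdot,y)$, and let $\mathrm{Opt}$ be the saddle value. We measure accuracy by $\mathrm{Gap}(x,y)=\overline{\mathcal L}(x)-\underline{\mathcal L}(y)$.

**Stochastic oracles.** At $z=(x,y)\in X\times Y$, the oracle returns $g(z,\xi)=\nabla\varphi(z)+\zeta(z,\xi)$, with components $g_x,g_y$ and $\zeta_x,\zeta_y$. Put
$$B_y(x,x')=\varphi(x',y)-\varphi(x,y)-\langle\nabla_x\varphi(x,y),x'-x\rangle\ge0.$$
We refer to three conditions, in which $i\in\{x,y\}$.

- **(C.1)** *Bounded variance:* $\mathbf E\zeta_i=0$ and $\mathbf E\|\zeta_i\|_*^2\le\sigma^2$.
- **(C.2)** *Light tails:* $\mathbf E\exp(\|\zeta_i\|_*^2/\sigma^2)\le e$.
- **(C.3)** *Regular samples:* the same $\xi$ can be used at two points, and
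$$\mathbf E\|\zeta_i(z,\xi)-\zeta_i(z',\xi)\|_*^2\le L^2(\|x-x'\|^2+\|y-y'\|^2),$$
$$\mathbf E\|\zeta_x(x',y,\xi)-\zeta_x(x,y,\xi)\|_*^2\le L\,B_y(x,x').$$

The first two are the conditions of [1]; our upper bounds do not need (C.2). Condition (C.3) holds for additive noise. Up to a constant factor in $L$, it also holds when $\Phi(\cdot,\cdot,\xi)$ is smooth on $E_x\times Y$ and convex in $x$ (Section 4.1). This includes bounded random bilinear couplings.

### 2.2 The algorithm

Write $z_t=(x_t,y_t)$ and $p_t=(x_t,y_{t-1})$ for $t\ge0$, with $y_{-1}=y_0$ and $z_{-1}=(x^\circ,y_0)$. The method uses two estimates,

$$G_t\approx\nabla_x\varphi(z_t),\qquad\Gamma_t\approx\theta\nabla_y\varphi(p_t)-(\theta-1)\nabla_y\varphi(p_{t-1}), \tag{3}$$

which are specified in Sections 3.2 and 3.3.

> **Algorithm 1.** Input: number of steps $T$ and a parameter $\theta\ge1$.
>
> [1] Compute $G_{-1}$ and set $x_0=\mathrm{LMO}(G_{-1})$.
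>
> For $t=1,\dots,T$:
>
> [2] Compute $G_{t-1}$. Set $v_t=\mathrm{LMO}(G_{t-1})$ and $x_t=x_{t-1}+(v_t-x_{t-1})/\theta$.
>
> [3] Compute $\Gamma_t$. Set $y_t=\mathrm{Prox}_{y_{t-1}}(\Gamma_t,\,8\theta L)$.
>
> Output: $\bar x=\dfrac{\sum_{t=1}^Tx_t+(\theta-1)x_T}{T+\theta-1}$ and $\bar y=\dfrac1T\sum_{t=1}^Ty_t$.

Each step makes one LMO call and one prox call. All iterates are feasible.

## 3 Convergence Results

### 3.1 Main results

Put $|\eta|_X=\max_{x,x'\in X}\langle\eta,x-x'\rangle$ and $e_t=|G_t-\nabla_x\varphi(z_t)|_X$. Put also $V_t=V_{y_{t-1}}(y_t)$, so that $V_0=0$.

Let $\Delta_t$ be the error of $\Gamma_t$ in (3). We require $\Delta_t$ to be a sum of terms that are independent and centered given the past. We also require the sum $w_t$ of their expected squared dual norms to satisfy

$$w_t\le4L^2D^2+4\theta^2L^2\,\mathbf EV_{t-1}. \tag{4}$$

Finally, with $\xi$ independent of the run, define
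$$\rho(s,t)=\big(\mathbf E\|\zeta_x(z_t,\xi)-\zeta_x(z_s,\xi)\|_*^2\big)^{1/2}.$$
The expectation is over both $\xi$ and the run. The function $\rho$ satisfies the triangle inequality.

**Theorem 3.1.** *Assume (A.1)–(A.3), (S.1)–(S.2) and (4). Let $T\ge\max\{8,\Theta/D^2\}$ and $\theta=D\sqrt{T/\Theta}$, and put*
$$\mathcal E=\theta\,\mathbf Ee_{-1}+\sum_{t=0}^{T-1}\mathbf Ee_t,\qquad W=29LD\sqrt{\Theta T}+\mathcal E .$$
*Then*
$$\mathbf E\,\mathrm{Gap}(\bar x,\bar y)\le W/T.$$
*If (C.3) also holds, then for every integer $1\le\tau\le T$,*
$$\sum_{1\le k\le T/\tau}\rho\big((k-1)\tau,k\tau\big)^2\le37LW/\theta. \tag{5}$$

When $\mathcal E=O(LD\sqrt{\Theta T})$, the right side of (5) is $O(L^2\Theta)$, independently of $T$ and $\tau$.

In the next two propositions, $0<\epsilon\le LD^2$ and

$$T=\Big\lceil\frac{3600L^2D^2\Theta}{\epsilon^2}\Big\rceil,\quad\theta=D\sqrt{T/\Theta},\quad m_x=1+\Big\lfloor\frac{32\sigma^2T}{L^2D^2}\Big\rfloor,\quad m_y=1+\Big\lfloor\frac{\sigma^2}{L^2D^2}\Big\rfloor .$$

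This $T$ meets the requirement of the theorem, because $T\ge3600\,\Theta/D^2\ge450$.

### 3.2 When the samples are regular

Let $J=\lceil\log_2T\rceil$ and $b=\lceil41J\Theta_X/D^2\rceil$. Every batch below consists of fresh samples.

Let $G_{-1}$ and $G_0$ be means of $m_x$ stochastic gradients. For $t\ge1$, let $\tau=\tau(t)$ be the largest power of two dividing $t$, and set

$$G_t=G_{t-\tau}+\frac1{b\tau}\sum_{j=1}^{b\tau}\big[g_x(z_t,\xi_j)-g_x(z_{t-\tau},\xi_j)\big]. \tag{6}$$

Let $\Gamma_t$ be the mean of $\theta g_y(p_t,\xi)-(\theta-1)g_y(p_{t-1},\xi)$ over $m_y$ samples.

**Proposition 3.1.** *Under (A.1)–(A.3), (S.1)–(S.2), (C.1) and (C.3), Algorithm 1 with these estimates has $\mathbf E\,\mathrm{Gap}(\bar x,\bar y)\le\epsilon$. Its numbers of oracle calls satisfy*
$$N_{\rm LMO}=O(1)\frac{L^2D^2\Theta}{\epsilon^2},\qquad N_{\rm SO}=O(1)\frac{\big(\sigma^2+L^2\Theta_X\log^2T\big)\Theta}{\epsilon^2},$$
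*where $O(1)$ denotes absolute constants.*

### 3.3 When only the variance is bounded

Now let every $G_t$ be a mean of $m_x$ fresh stochastic gradients. Let $\Gamma_t$ be the mean of $\theta g_y(p_t,\xi)-(\theta-1)g_y(p_{t-1},\xi')$ over $m_x$ pairs of independent samples. No sample is used twice.

**Proposition 3.2.** *Under (A.1)–(A.3), (S.1)–(S.2) and (C.1), Algorithm 1 with these estimates has $\mathbf E\,\mathrm{Gap}(\bar x,\bar y)\le\epsilon$, and*
$$N_{\rm LMO}=O(1)\frac{L^2D^2\Theta}{\epsilon^2},\qquad N_{\rm SO}=O(1)\frac{L^2D^2\Theta}{\epsilon^2}\Big(1+\frac{\sigma^2\Theta}{\epsilon^2}\Big).$$

For the converse, fix $1<p<2$ and $q=p/(p-1)$. Let $\mathcal P_p$ consist of the following instances, in any dimension.

- $X$ is a polytope in the $\ell_p$ ball of radius 2, and $Y$ lies in the Euclidean unit ball.
- $h_X=h_Y=0$, and $\varphi$ is bilinear with $L\le1$.
- The noise is centered and has dual norm at most 1. Hence (C.1) and (C.2) hold with $\sigma=1$.

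A method knows $Y$ and $x^\circ$, and sees $X$ and $\varphi$ only through their oracles. The tie-breaking rule of the LMO is part of the instance. We call a method *feasible* if, on every instance, its stochastic-oracle queries and its output lie in $X\times Y$ almost surely. It may be randomized and may call the LMO in arbitrary directions. Algorithm 1 and the method of [1] are feasible.

**Theorem 3.2.** *There is $c=c(p)>0$ with the following property. Suppose that a feasible method has expected gap at most $\epsilon$ on every instance in $\mathcal P_p$. Suppose that it makes at most $N\ge1$ LMO calls and at most $S$ stochastic-oracle calls, where $1\le S\le c\,\epsilon^{-4}$. Then*
$$N\ge c\,\epsilon^{-q}\,S^{-(q-2)/4}.$$
*In particular, a feasible method with $N=O(\epsilon^{-2})$ needs $\Omega(\epsilon^{-4})$ samples.*

**Discussion.** Already for Euclidean problems with additive noise, the order $1/\epsilon^2$ is necessary for LMO calls [5] and for samples [14]. So Proposition 3.1 has the optimal dependence on $\epsilon$ for the LMO, and is within a squared logarithm of it for the stochastic oracle. Theorem 3.2 shows that (C.3) cannot be replaced by (C.2).

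The improvement concerns the smooth saddle point case of [1]. We do not treat general variational inequalities, nonsmooth $\varphi$, or large deviations. In the Euclidean case, the sample bound of [1] is smaller than ours and does not need (C.3).

## 4 Technical Details

### 4.1 On the assumptions

*Condition (C.3).* Let $g=\nabla\Phi$. Suppose that each $\Phi(\cdot,\cdot,\xi)$ is convex in $x$ and has $L'$-Lipschitz partial gradients on $E_x\times Y$.

For a convex function on $E_x$ with $L'$-Lipschitz gradient, the squared dual norm of a gradient difference is at most $2L'$ times the Bregman divergence [15, Theorem 2.1.5]. Taking expectations gives
$$\mathbf E\|g_x(x',y,\xi)-g_x(x,y,\xi)\|_*^2\le2L'B_y(x,x').$$
In any norm, $\mathbf E\|Z-\mathbf EZ\|_*^2\le4\mathbf E\|Z\|_*^2$. Together with the Lipschitz property, this gives both inequalities of (C.3) with $L=8L'$.

*The constant $L_0$ in (2).* Let $\omega$ be 1-strongly convex on the unit ball of $\ell_p^d$, and let $u=d^{-1/p}(\pm1,\dots,\pm1)$ have independent uniform signs. Strong convexity gives $\mathbf E\omega(u)-\omega(0)\ge\frac12$. Adding the coordinates one at a time gives $\mathbf E\omega(u)-\omega(0)\le\frac{L_0}{2}d^{1-\kappa/p}$. Hence $L_0\ge d^{\kappa/p-1}$.

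A dimension-free $L_0$ therefore requires $\kappa\le p$, and for $p=1$ we get $L_0^{1/(\kappa-1)}\ge d$. Restricting to diagonal matrices gives the same conclusions for Schatten norms.

### 4.2 Proof of Theorem 3.1

We use the standard auxiliary-sequence argument (see [16]) in the following form.

**Lemma 4.1.** *Let $Z$ be $X$ or $Y$. Let $\mu_1,\dots,\mu_k$ be martingale differences with $s=\sum_i\mathbf E\|\mu_i\|_*^2<\infty$, and let $u\in Z$ be measurable at time zero. For every $\lambda>0$,*
$$\mathbf E\max_{z\in Z}\Big\{\Big\langle\sum_i\mu_i,z-u\Big\rangle-\lambda V_u(z)\Big\}\le\frac{s}{2\lambda}.$$
*When $Z=X$, also $\mathbf E|\sum_i\mu_i|_X\le\sqrt{8\Theta_Xs}$.*

*Proof.* Put $u_1=u$ and $u_{i+1}=\operatorname{argmax}_{z\in Z}\{\langle\mu_i,z\rangle-\lambda V_{u_i}(z)\}$. The optimality condition and strong convexity give
$$\langle\mu_i,z-u_i\rangle\le\lambda V_{u_i}(z)-\lambda V_{u_{i+1}}(z)+\|\mu_i\|_*^2/(2\lambda).$$
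Sum over $i$ and use $\mathbf E\langle\mu_i,u_i-u\rangle=0$. For the second claim, apply the first to $\pm\mu_i$ with $u=x^\circ$. This gives the bound $2\lambda\Theta_X+s/\lambda$, which we minimize over $\lambda$. ∎

Put $K=\theta L$ and
$$U=LD\sqrt{\Theta T}=K\Theta=LD^2T/\theta ,$$
so that $W=29U+\mathcal E$. We may assume $\mathcal E<\infty$.

**1°. Upper and lower models.** Let $H_0=h_X(x_0)$ and $H_t=H_{t-1}+(h_X(v_t)-H_{t-1})/\theta$. By convexity $H_t\ge h_X(x_t)$. Moreover,

$$\theta x_t-(\theta-1)x_{t-1}=v_t,\qquad\theta H_t-(\theta-1)H_{t-1}=h_X(v_t). \tag{7}$$

Define
$$A_t(y)=\varphi(p_t)+\langle\nabla_y\varphi(p_t),y-y_{t-1}\rangle+H_t-h_Y(y),$$
$$\ell_t(x)=\varphi(z_t)+\langle\nabla_x\varphi(z_t),x-x_t\rangle+h_X(x)-h_Y(y_t).$$

Concavity and smoothness in $y$ give

$$0\le A_t(y)-\big[\varphi(x_t,y)+H_t-h_Y(y)\big]\le LV_{y_{t-1}}(y). \tag{8}$$

In particular, $A_t\ge\mathcal L(x_t,\cdot)$. Convexity in $x$ gives $\ell_t\le\mathcal L(\cdot,y_t)$, so
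$$\delta_t:=\mathrm{Opt}-\min_X\ell_t\ \ge\ \mathrm{Opt}-\underline{\mathcal L}(y_t)\ \ge\ 0.$$

**2°. One step.** Let $\tilde A_t=\theta A_t-(\theta-1)A_{t-1}$. By (8), (7) and convexity in $x$,

$$\tilde A_t(y_t)\le\theta\varphi(x_t,y_t)-(\theta-1)\varphi(x_{t-1},y_t)+h_X(v_t)-h_Y(y_t)+KV_t\le\ell_t(v_t)+KV_t .$$

Since $v_t=\mathrm{LMO}(G_{t-1})$,

$$\begin{aligned}\ell_t(v_t)-\min_X\ell_t&\le|\nabla_x\varphi(z_t)-G_{t-1}|_X\\&\le e_{t-1}+LD\Big(\frac D\theta+\sqrt{2V_t}\Big)\le e_{t-1}+\frac{3LD^2}{2\theta}+KV_t .\end{aligned}$$

The point $y_t$ maximizes $\tilde A_t(y)+\langle\Delta_t,y\rangle-8KV_{y_{t-1}}(y)$, and $\tilde A_t$ is concave. Hence, for all $y\in Y$,

$$\tilde A_t(y)\le\tilde A_t(y_t)+\langle\Delta_t,y_t-y\rangle+8K\big[V_{y_{t-1}}(y)-V_{y_t}(y)-V_t\big].$$

Define the nonnegative quantities
$$n_t=\max_{y\in Y}\{\langle\Delta_t,y-y_{t-1}\rangle-4KV_{y_{t-1}}(y)\},\qquad r_t=\frac{3LD^2}{2\theta}+e_{t-1}+n_t .$$
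Lemma 4.1 gives $\mathbf En_t\le w_t/(8K)$. Combining the three inequalities above, we obtain

$$\tilde A_t(y)\le\mathrm{Opt}-\delta_t-2KV_t+r_t+8K\big[V_{y_{t-1}}(y)-V_{y_t}(y)\big]+\langle\Delta_t,y_{t-1}-y\rangle. \tag{9}$$

**3°. The duality gap.** Let $x_*$ minimize $\overline{\mathcal L}$. By (8), convexity and $x_0=\mathrm{LMO}(G_{-1})$, every $y\in Y$ satisfies

$$\begin{aligned}A_0(y)-\mathrm{Opt}&\le L\Theta_Y+\mathcal L(x_0,y)-\mathcal L(x_*,y)\\&\le L\Theta_Y+\langle\nabla_x\varphi(x_0,y)-G_{-1},x_0-x_*\rangle\\&\le L\Theta_Y+LD\big(D+\sqrt{2\Theta_Y}\big)+e_{-1}\ \le\ 10L\Theta+e_{-1}.\end{aligned}$$

The last step uses $D^2\le8\Theta_X$. Next,
$$\sum_{t=1}^T\tilde A_t(y)=\sum_{t=1}^TA_t(y)+(\theta-1)\big(A_T(y)-A_0(y)\big)\ge(T+\theta-1)\mathcal L(\bar x,y)-(\theta-1)A_0(y).$$

Since $\mathbf E\langle\Delta_t,y_{t-1}-y_0\rangle=0$, Lemma 4.1 with $\lambda=8K$ yields
$$\mathbf E\max_{y\in Y}\sum_t\langle\Delta_t,y_{t-1}-y\rangle\le8K\Theta_Y+\frac{1}{16K}\sum_tw_t .$$

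Condition (4) gives

$$\frac1K\sum_tw_t\le4U+4K\sum_t\mathbf EV_t. \tag{10}$$

Sum (9) over $t$, maximize over $y$ and take expectations. The result is
$$\mathbf E\Big[(T+\theta-1)\big(\overline{\mathcal L}(\bar x)-\mathrm{Opt}\big)+\sum_t\delta_t+2K\sum_tV_t\Big]\le26U+\tfrac32U+\mathcal E+\frac{3}{16K}\sum_tw_t .$$
Substituting (10), we find

$$\mathbf E\Big[T\big(\overline{\mathcal L}(\bar x)-\mathrm{Opt}\big)+\sum_{t=1}^T\delta_t+K\sum_{t=1}^TV_t\Big]\le W. \tag{11}$$

Concavity of $\underline{\mathcal L}$ gives $\sum_t\delta_t\ge T(\mathrm{Opt}-\underline{\mathcal L}(\bar y))$. This proves the first claim. From (10) and (11) we also get

$$\sum_{t=1}^T\mathbf Er_t\le2U+\mathcal E+\frac K2\sum_t\mathbf EV_t\le\frac32W. \tag{12}$$

**4°. Displacement over an interval.** Fix $1\le s<t\le T$. We use (9) with the comparator $y=y_s$. For $j\ge s$ put
$$a_j=\varphi(z_s)+\langle\nabla_x\varphi(z_s),x_j-x_s\rangle+H_j-h_Y(y_s).$$
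By (8), $A_j(y_s)\ge a_j+B_{y_s}(x_s,x_j)$ and $A_s(y_s)\le a_s+LV_s$. By (7), for $j>s$,
$$\theta a_j-(\theta-1)a_{j-1}=\ell_s(v_j)\ge\mathrm{Opt}-\delta_s.$$
Therefore

$$\begin{aligned}\sum_{j=s+1}^t\tilde A_j(y_s)&=\sum_{j=s+1}^{t-1}A_j(y_s)+\theta A_t(y_s)-(\theta-1)A_s(y_s)\\&\ge(t-s)(\mathrm{Opt}-\delta_s)+\theta B_{y_s}(x_s,x_t)-KV_s .\end{aligned}$$

In the sum of (9) over the same indices, the Bregman terms telescope to $-8KV_{y_t}(y_s)$. The terms $\langle\Delta_j,y_{j-1}-y_s\rangle$ have mean zero. Thus
$$\mathbf E\big[\theta B_{y_s}(x_s,x_t)+4K\|y_t-y_s\|^2\big]\le\mathbf E\Big[(t-s)\delta_s+KV_s+\sum_{j=s+1}^tr_j\Big].$$

Passing through the point $(x_t,y_s)$ and using (C.3), we have
$$\rho(s,t)^2\le2L\,\mathbf EB_{y_s}(x_s,x_t)+2L^2\,\mathbf E\|y_t-y_s\|^2.$$
Hence

$$\rho(s,t)^2\le\frac{2L}\theta\,\mathbf E\Big[(t-s)\delta_s+KV_s+\sum_{j=s+1}^tr_j\Big]. \tag{13}$$

This also holds when $s=t$.

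**5°. Quadratic variation.** Inequality (11) controls $\delta_s$ only on average, so we average over the starting point. For $k\ge2$ let $I_k=\{(k-2)\tau+1,\dots,(k-1)\tau\}$. The triangle inequality and (13) give

$$\begin{aligned}\rho\big((k-1)\tau,k\tau\big)^2&\le\frac2\tau\sum_{s\in I_k}\Big[\rho\big(s,(k-1)\tau\big)^2+\rho(s,k\tau)^2\Big]\\&\le\frac{4L}\theta\,\mathbf E\Big[3\sum_{s\in I_k}(\delta_s+KV_s)+2\sum_{j\in I_k\cup I_{k+1}}r_j\Big].\end{aligned}$$

Sum over $2\le k\le T/\tau$. Each index $j$ is counted at most twice. By (11) and (12), the total is at most $(4L/\theta)(3W+6W)=36LW/\theta$.

For $k=1$, (C.3) gives
$$\rho(0,\tau)^2\le L^2(D^2+2\Theta_Y)\le8L^2\Theta=8LU/\theta\le LW/\theta.$$
This proves (5). ∎

### 4.3 Proof of Proposition 3.1

The error in one sample of $\Gamma_t$ is
$$\zeta_y(p_t,\xi)+(\theta-1)\big[\zeta_y(p_t,\xi)-\zeta_y(p_{t-1},\xi)\big].$$
By (C.1) and (C.3), its second moment is at most $2\sigma^2+2L^2D^2+4\theta^2L^2\,\mathbf EV_{t-1}$. Dividing by $m_y$ gives (4).

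Unroll the recursion (6). The error $G_t-\nabla_x\varphi(z_t)$ is a sum of martingale differences, one for each sample involved. The sum $s_t$ of their second moments satisfies
$$s_{-1},\,s_0\le\frac{\sigma^2}{m_x},\qquad s_t=s_{t-\tau(t)}+\frac{\rho(t-\tau(t),t)^2}{b\,\tau(t)} .$$
All $s_t$ are finite, so $W<\infty$ by Lemma 4.1.

The increment created at time $t$ enters $s_{t'}$ only when $t\le t'<t+\tau(t)$. For $t<T$, the function $\tau(t)$ takes at most $J$ values. Applying (5) to each value gives

$$\sum_{t=0}^{T-1}s_t\le\frac{T\sigma^2}{m_x}+\frac1b\sum_{t=1}^{T-1}\rho(t-\tau(t),t)^2\le\frac{T\sigma^2}{m_x}+\frac{37JLW}{\theta b}.$$

We have $\theta\le\sqrt{8T}\le T$ and $LT/\theta=U/D^2$. Lemma 4.1 and the Cauchy–Schwarz inequality now yield

$$\mathcal E\le2T\sqrt{\frac{8\Theta_X\sigma^2}{m_x}}+\sqrt{\frac{296\,J\Theta_X}{bD^2}\,UW}\le U+\sqrt{\frac{296}{41}\,UW}\le U+\frac W2 .$$

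The last step uses $U\le W/29$. So $W\le30U+W/2$, that is, $W\le60U$. Theorem 3.1 gives
$$\mathbf E\,\mathrm{Gap}(\bar x,\bar y)\le60LD\sqrt{\Theta/T}\le\epsilon.$$

There are $T+1$ LMO calls. Each value of $\tau$ occurs at most $T/\tau$ times and costs $2b\tau$ oracle calls each time. Therefore
$$N_{\rm SO}\le2m_x+2Tm_y+2bJT=O(1)\Big(\frac{\sigma^2T}{L^2D^2}+\frac{\Theta_XJ^2T}{D^2}\Big),$$
where we used $\Theta_X/D^2\ge1/8$. Substituting $T$ finishes the proof. ∎

### 4.4 Proof of Proposition 3.2

Here $w_t\le4\theta^2\sigma^2/m_x\le L^2D^2$, since $\theta^2\le8T$. So (4) holds. Lemma 4.1 gives $\mathcal E\le2T\sqrt{8\Theta_X\sigma^2/m_x}\le U$. By Theorem 3.1, the expected gap is at most $30U/T\le\epsilon$. The method makes $T+1$ LMO calls and $(3T+1)m_x$ stochastic-oracle calls. ∎

### 4.5 Proof of Theorem 3.2

The instance has $m$ hidden blocks, each carrying $n$ unknown signs. To pass a block, a method must spend about $n$ LMO calls or about $m$ samples. Placing noise on the last active block follows the idea of [17]. Perturbing the vertices so that the LMO reveals them in order is related to [18]. The convex hull argument in step 2° is that of [19, Lemma 4.6].

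**1°. The instance.** Put
$$a=2\epsilon,\quad\nu=\lceil\sqrt S\rceil,\quad m=320000\,\nu,\quad n=\lfloor(a^2m)^{-q/2}\rfloor,\quad M=\lceil m^q\rceil .$$
For small $c$ we have $a^2m\le1$, so $n\ge\frac12(a^2m)^{-q/2}$. We will prove that $N+1>mn/16$. This gives $N\ge a^{-q}m^{1-q/2}/64$, and the theorem follows because $m\le640000\sqrt S$. Suppose, to the contrary, that $N+1\le mn/16$.

Let $d$ be large. The variable $x$ is a $d\times n$ array with the entrywise $\ell_p$ norm, and $E_{ji}$ denotes a unit array. Draw a uniform injection $\pi:[m]\to[d]$ and independent uniform signs $s_{ki}$, for $k\in[m]$ and $i\in[n]$. Set

$$Y=\{y\in[0,m^{-1/2}]^d:\|y\|_2\le1\},\qquad\varphi(x,y)=a\sqrt m\sum_{k=1}^my_{\pi(k)}\sum_{i=1}^ns_{ki}\,x_{\pi(k),i}.$$

By Hölder's inequality and $p\le2$, we have $L\le a\sqrt m\,n^{1/q}\le1$.

Let $\mathcal W$ consist of the $\{0,\pm1\}$-arrays with at most $M$ nonzero entries, all outside the rows $\pi(1),\dots,\pi(m)$. The *atoms of level $k$* are
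$$s_{ki}E_{\pi(k),i}+\frac{m+1-k}{M}\,w,\qquad i\in[n],\ w\in\mathcal W .$$
Their norms are at most $1+mM^{-1/q}\le2$. Let $X$ be the convex hull of all atoms and the origin.

Given a direction $\eta$, the LMO takes $w=-\operatorname{sign}\eta$ on the $M$ largest entries of $|\eta|$ outside the hidden rows, with ties broken by index. This $w$ is optimal at every level. The LMO returns the lexicographically first minimizing pair $(k,i)$, with the origin ranked last. Put $x^\circ=\mathrm{LMO}(0)$ and count this as one additional call.

If $x$ is a convex combination of atoms, then $\max_Y\varphi(x,\cdot)=a$. Since $0\in X$,

$$\mathrm{Gap}(x,y)\ge a=2\epsilon\quad\text{for every }y\in Y. \tag{14}$$

The stochastic oracle returns $\nabla_y\varphi$ exactly. To define $g_x$, put
$$\beta=\frac4{\sqrt m},\qquad\alpha=\frac1{100S},\qquad u_k=\sqrt m\,y_{\pi(k)}\in[0,1],\qquad u_*=\frac{\alpha}{2amn}.$$
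Let $k(y)$ be the largest $k$ with $u_k>u_*$, or zero if there is none. The true gradient has entries $au_ks_{ki}$. The oracle treats them as follows.

- Blocks $k<k(y)$ are returned exactly.
- In block $k=k(y)$, it returns $au_k\chi_i/\beta$, where the $\chi_i$ are independent signs with means $\beta s_{ki}$.
- Blocks $k>k(y)$ are all multiplied by $1/\alpha$ with probability $\alpha$, and by zero otherwise.

This oracle is unbiased. Its error has $\ell_q$ norm at most $2an^{1/q}/\beta+au_*mn/\alpha\le1$. So the instance belongs to $\mathcal P_p$.

We realize the oracle by giving each block an i.i.d. stream of vectors $\chi$. Whenever $k(y)=k$, the next unused vector of stream $k$ is read.

**2°. Two observations.** First, almost surely, the $x$-part of every query and of the output lies in the convex hull of the LMO answers received so far.

Indeed, take any subset of the generators of $X$ that contains $x^\circ$, and replace $X$ by its convex hull. Let the new LMO copy the original answer whenever that answer is in the subset. This gives finitely many instances in $\mathcal P_p$, and the method is almost surely feasible on all of them. For the subset of answers received up to a given moment, the two runs agree up to that moment. The observation follows.

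Second, $\nu$ samples reveal few signs. Let $P_\pm$ be the law of the first $\nu$ values of $\chi_i$ in stream $k$, given $s_{ki}=\pm1$. The Kullback–Leibler divergence per value is $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. By Pinsker's inequality, the total variation distance between $P_+$ and $P_-$ is at most $\beta\sqrt{2\nu}=0.01$.

We can therefore write $P_\pm=0.99\,Q+0.01\,Q_\pm$ for probability measures $Q$ and $Q_\pm$. Generate each sequence from this mixture, and call $s_{ki}$ *masked* if the component $Q$ was chosen. Given the choices of components, the first $\nu$ values and the unmasked signs, the masked signs are independent and uniform.

**3°. A simulation.** We run the method against a simulator that works in stages $k=1,\dots,m$. At the start of stage $k$, the simulator learns $\pi(k)$, the first $\nu$ vectors of stream $k$, and the unmasked signs of block $k$. At the end of the stage it learns everything about that block. It aborts if stage $m$ ends, or if a query lies outside the convex hull of earlier answers.

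*A stochastic-oracle call in stage $k$.* The simulator assumes that $u_{k'}\le u_*$ for all $k'>k$, and that the event of probability $\alpha$ does not occur. Then $g_x$ is determined by what it knows. So is $g_y$, by linearity, since an atom of level $j$ contributes $a\sqrt m$ in coordinate $\pi(j)$. The stage ends once $\nu$ such calls have been answered in it.

*An LMO call $\eta$ in stage $k$.* Let $\mathcal T$ be the positions of the $M$ largest entries of $|\eta|$ outside the rows $\pi(1),\dots,\pi(k)$. Let $\mu$ be the mean of $|\eta|$ over $\mathcal T$. The simulator assumes that $\mathcal T$ meets no later hidden row. Then $\mathcal T$ determines the true $w$, and $|\eta|\le\mu$ on all later hidden rows. Hence the origin and all atoms of level above $k$ have value at least $-(m+1-k)\mu$.

The simulator now *inspects* the unknown signs of block $k$ in decreasing order of $|\eta_{\pi(k),i}|$, with ties broken by index. It stops at the first $i$ with $s_{ki}\eta_{\pi(k),i}\le0$.

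- If it stops, the corresponding atom has value at most $-(m+1-k)\mu$. Under the tie-breaking rule, this atom beats the origin, all later levels, and all atoms of level $k$ whose signs are still unknown. The simulator can thus compute the true answer, which has level at most $k$.
- If it runs out of unknown signs, the stage ends and the same call is passed to stage $k+1$.

**4°. The simulation succeeds with probability above one half.** Each assumption about hidden rows says that $\pi(k+1),\dots,\pi(m)$ avoid a set of at most $\max\{M,m/u_*^2\}$ rows. The simulated run chooses that set without using these values. So each assumption fails with probability at most $m\max\{M,m/u_*^2\}/(d-m)$.

There are at most $S+N+1+m$ such assumptions. For large $d$, their total failure probability is at most $0.01$. The events of probability $\alpha$ contribute at most another $0.01$.

At most $S/\nu\le m/4$ stages end by sampling. In every other completed stage, all masked signs are inspected. So if stage $m$ ends, then at least $mn/4$ signs are unmasked, or at least $mn/2$ signs are inspected.

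By Markov's inequality, the first event has probability at most $0.04$. Each inspection produces a stop with conditional probability at least $1/2$, and there are at most $N+1$ stops. The expected number of inspections is therefore at most $2(N+1)\le mn/8$. So the second event has probability at most $1/4$.

With probability at least $0.69$, the real run thus agrees with the simulation to the end, and the LMO never returns the origin. By step 2° and (14), the expected gap is at least $1.38\,\epsilon$ on average over the instances. It therefore exceeds $\epsilon$ on some instance, a contradiction. ∎

## References

[1] N. He, Z. Harchaoui. Stochastic semi-proximal mirror-prox. NIPS Workshop on Optimization for Machine Learning, 2015.

[2] N. He, Z. Harchaoui. Semi-proximal mirror-prox for nonsmooth composite minimization. NIPS, 2015.

[3] K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. NeurIPS, 2020.

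[4] K.-H. Giang-Tran, S. Shafiee. Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems. arXiv:2609.35275, 2026.

[5] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[6] B. Cox, A. Juditsky, A. Nemirovski. Dual subgradient algorithms for large-scale nonsmooth learning problems. Mathematical Programming, 2014.

[7] A. Yurtsever, S. Sra, V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. ICML, 2019.

[8] M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank-Wolfe. AISTATS, 2020.

[9] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.

[10] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

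[11] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.

[12] E. Y. Hamedani, N. S. Aybat. A primal-dual algorithm with line search for general convex-concave saddle point problems. SIAM Journal on Optimization, 2021.

[13] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Inventiones Mathematicae, 1994.

[14] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[15] Yu. Nesterov. Lectures on Convex Optimization. Springer, 2018.

[16] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.

[17] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

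[18] J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

[19] V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
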